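# THE HIGHEST ORDER OF A STABLE THREE-POINT RECURRENCE FORMULA FOR THE HEAT CONDUCTION EQUATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\psi_{j,n}$ approximate a solution of $\psi_t=\psi_{xx}$ at $x=jh$, $t=nrh^2$. A symmetric recurrence formula using three points on each of $k+1$ time levels has the form

$$\rho(T)\psi_{j,n}=r\,\sigma(T)(\psi_{j-1,n}-2\psi_{j,n}+\psi_{j+1,n}),\qquad \sigma(1)=1. \tag{1}$$

Here $T$ increases $n$ by one, and $\rho,\sigma$ are real polynomials of degree at most $k$ whose coefficients may depend on the mesh ratio $r$. Whatever the value of $k$, a step requires at most one tridiagonal system to be solved. We say that (1) has *order* $p$ if its truncation error is $O(h^{2p})$ at fixed $r$.

For $k=1$, Crandall [1] found stable formulas of order 2 for every $r$, and one of order 3 at $r=5^{1/2}/10$. The latter exceeds Dahlquist's bound [2] for stable $k$-step integration of ordinary differential equations, which is $k+1$ for odd $k$ and $k+2$ for even $k$. This is possible because the errors in space and time cancel. Particular formulas with two or three levels are studied in [3, 4, 5]. Iserles [6] and Paasonen [7] treat two-level formulas of maximum order on wider stencils, and barriers for the advection equation are given in [8, 9]. We know of no earlier stability barrier for (1) with arbitrary $k$, and of no stable family in which $p-k$ is unbounded.

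We determine here, within constant factors, how much can be gained from this cancellation. Let $P(k,r)$ be the highest order of a formula (1) which is stable in the sense of Sec. 2.

**Theorem.** *There are absolute constants $C$ and $r_0$ such that, for every $k\ge1$,*

$$P(k,r)=2k\qquad\text{if } 0<r\le(10k+5)^{-2}, \tag{2}$$

$$P(k,r)=k+1\qquad\text{if } r\ge r_0, \tag{3}$$

*and, for every $r>0$,*

$$\tfrac1{26}\min(k,\,1+r^{-1/2})\le P(k,r)-k\le C\min(k,\,1+r^{-1/2}). \tag{4}$$

Thus a truncation error $O(h^{4k})$ is compatible with stability for every $k$, but for large $k$ it requires $r=O(k^{-2})$. At a fixed mesh ratio, $p-k$ remains bounded however many levels are used.

The upper bounds are derived in Secs. 3 and 4, and the formulas are constructed in Secs. 5 to 7. We put $N=r^{-1/2}$ throughout. The letter $C$ denotes absolute constants, not always the same.

**2. Truncation error and stability.** The Fourier modes of (1), on the infinite line or with periodic conditions, have time factors determined by

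$$\rho(\zeta)+r\lambda\sigma(\zeta)=0,\qquad 0\le\lambda\le4. \tag{5}$$

Call (1) *weakly stable* if (5) always has degree $k$ and no root outside the unit circle. Call it *stable* if, in addition, the only root on the circle is a simple root $\zeta=1$ at $\lambda=0$. The powers of the companion matrices of a stable formula are uniformly bounded. Our upper bounds assume only weak stability, and our examples are stable, so the theorem holds with either definition.

On a solution of the heat equation $T$ acts as $e^s$, with $s=rh^2\partial_t$, and $r$ times the second difference acts as $1/G$, where

$$G=\frac{N^2}{4\sinh^2(Ns^{1/2}/2)}=\frac1s-\frac1{12r}+\frac{s}{240r^2}-\frac{s^2}{6048r^3}+\frac{s^3}{172800r^4}-\cdots. \tag{6}$$

Order $p\ge1$ therefore means that $\rho(e^s)G-\sigma(e^s)=O(s^p)$. Following Dahlquist, put

$$z=\frac{\zeta+1}{\zeta-1}=\coth\frac s2,\qquad A(z)=(z-1)^k\rho(\zeta),\qquad B(z)=(z-1)^k\sigma(\zeta),\qquad R=\frac BA .$$

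Then $A=2z^{k-1}+\cdots$ and $B=z^k+\cdots$. Conversely, any two such polynomials define a formula (1). The order condition becomes

$$AG-B=O(z^{k-p})\qquad(z\to\infty). \tag{7}$$

For large $z$ we have

$$G=\frac z2-\frac1{12r}+\sum_{j\ge0}c_jz^{-j-1}, \tag{8}$$

$$c_0=\frac1{120r^2}-\frac16,\qquad c_1=-\frac1{1512r^3},\qquad c_2=\frac1{21600r^4}+\frac1{360r^2}-\frac2{45}.$$

If (1) is weakly stable, then $A$ has no zeros in $\operatorname{Re}z>0$, and so has non-negative coefficients. Moreover $R$ omits the ray $(-\infty,-1/(4r)]$ in that half-plane. In the other direction, (1) is stable if

$$A\ne0\quad\text{and}\quad\operatorname{Re}R>-\frac1{4r}\qquad\text{for }\operatorname{Re}z\ge0. \tag{9}$$

For example, $R_1=z/2-1/(12r)$ satisfies (9) for every $r$. It represents Crandall's formulas of order 2.

**3. The order barrier.** Let (1) be weakly stable and of order $p$. We show that if $p-k$ is large, then $R$ is very close to $G$ on a segment independent of $k$. This will conflict with the fact that $R$, as a function of $s$, has period $2\pi i$, while $G$ does not. Put $K=1+N^2$.

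We first choose a circle $|s|=\tau$ on which $|G|\le CK$. Write $w=Ns^{1/2}/2$. If $\pi^2r\le1/4$, let $M$ be the largest integer for which $\tau=\pi^2r(2M+1)^2\le1/4$. On the circle $|w|=(M+\frac12)\pi$, so

$$|\cos\operatorname{Im}w|\le|w|-|\operatorname{Im}w|\le|\operatorname{Re}w|,$$

and consequently $|\sinh w|^2=\sinh^2\operatorname{Re}w+\sin^2\operatorname{Im}w\ge1$. If $\pi^2r>1/4$, take $M=0$ and $\tau=1/4$. Then $|w|<\pi/2$ and $|\sinh w|\ge\sin|w|\ge2|w|/\pi$, so $|G|\le\pi^2$. In both cases $1/36<\tau\le1/4$ and $2M\le N$.

The disc $|s|<\tau$ corresponds to the exterior of a curve $\Gamma$ in the $z$-plane. This curve has length at most $C$. Since the series for $s$ in powers of $1/z$ has non-negative coefficients, $\Gamma$ lies in $|z|\le z_0=\coth(\tau/2)$, where $8<z_0<73$. The finite singularities of $G$ outside $\Gamma$ are double poles at $z=-\coth(2\pi^2m^2r)$, $1\le m\le M$.

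Put $n=p-k-1-2M$. If $n<0$, then $p-k\le N$ already. Otherwise define

$$Q(z)=z^n\prod_{m=1}^M\{z+\coth(2\pi^2m^2r)\}^2.$$

By (7), $Q(AG-B)$ is regular outside $\Gamma$ and vanishes at infinity. Since $QB$ is a polynomial, Cauchy's formula gives, with $E=G-R$,

$$Q(z)A(z)E(z)=\frac1{2\pi i}\oint_\Gamma\frac{Q(u)A(u)G(u)}{z-u}\,du .$$

Both $Q$ and $A$ have non-negative coefficients. For real $z\ge2z_0$ it follows that

$$|E|\le CK\,\frac{Q(z_0)A(z_0)}{Q(z)A(z)}\le CK\eta,\qquad \eta=2^{-n}\frac{A(z_0)}{A(2z_0)}\le1. \tag{10}$$

Now regard $G$, $R=\sigma(e^s)/\rho(e^s)$ and $E$ as regular functions in the whole half-plane $\operatorname{Re}s>0$. Inequality (10) holds on the segment $I$: $1/150\le s\le1/75$. Also $|G|\le2/|s|$, since $|\sinh w|\ge\operatorname{Re}w\ge2^{-1/2}|w|$. Hence $|R|\le CK$ on $I$.

By weak stability, $\{R+1/(4r)\}^{1/2}$ has a branch with positive real part in the half-plane. By Schwarz's lemma, the modulus of such a function on a fixed compact set is at most a constant times its modulus at a fixed point. Therefore $|R|\le CK$ and $|E|\le CK$ in the rectangle

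$$1/300\le\operatorname{Re}s\le2,\qquad|\operatorname{Im}s|\le7.$$

Apply the two-constants theorem to this rectangle, slit along $I$. It gives an absolute constant $\omega>0$, the smaller of the harmonic measures of $I$ at $s=1$ and $s=1+2\pi i$, such that $|E|\le CK\eta^\omega$ at both points.

The function $R$ has the same value at these two points. On the other hand $\operatorname{Re}(1+2\pi i)^{1/2}>3^{1/2}$, and the convexity of $\sinh$ gives $|G(1+2\pi i)|\le G(1)/3$. Since $G(1)\ge e^{-N}$,

$$\tfrac23e^{-N}\le|G(1)-G(1+2\pi i)|=|E(1)-E(1+2\pi i)|\le CK\eta^\omega .$$

Taking logarithms, we obtain

$$n\log2+\log\frac{A(2z_0)}{A(z_0)}\le C(1+N). \tag{11}$$

Thus, for all $k$ and $r$,

$$p\le k+C(1+r^{-1/2}). \tag{12}$$

**4. Large mesh ratios.** Suppose that $r\ge1$ and that a weakly stable formula has order at least $k+2$. Then $M=0$, and (11) gives $A(2z_0)\le CA(z_0)$. Since $A=\sum A_jz^j$ has non-negative coefficients, $\log A(e^v)$ is convex in $v$. The ratio $A(2z)/A(z)$ is therefore non-decreasing for $z>0$, and

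$$A(8)\le CA(\tfrac12). \tag{13}$$

The coefficient of $1/z$ in (7) gives

$$\sum_jA_jc_j=0. \tag{14}$$

To estimate $c_j$ we use the representation underlying Dahlquist's theorem,

$$\frac1s=\frac z2-\int_{-1}^1\Big\{\pi^2+\log^2\frac{1+u}{1-u}\Big\}^{-1}\frac{du}{z-u}.$$

For even $j$, the coefficient of $z^{-j-1}$ here is at most $-\kappa2^{-j}$, with an absolute constant $\kappa>0$. For odd $j$, the coefficient of $z^{-j-1}$ in $s^2=4(z^{-1}+z^{-3}/3+\cdots)^2$ is at least $4/j$.

On $|z|=2$, Eq. (6) shows that the odd part of $G$ is $1/s+O(r^{-2})$, and that its even part is $-1/(12r)-s^2/(6048r^3)+O(r^{-5})$. After decreasing $\kappa$ if necessary, Cauchy's estimates give

$$c_j\le-\kappa2^{-j}+Cr^{-2}2^j\quad(j\text{ even}),\qquad c_j\le-\kappa r^{-3}2^{-j}+Cr^{-5}2^j\quad(j\text{ odd}).$$

Now $r^{-2}2^j$ is the geometric mean of $2^{-j}$ and $r^{-4}8^j$. Hence, for every $j$,

$$c_j\le-\tfrac12\kappa r^{-3}2^{-j}+Cr^{-4}8^j .$$

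Substitution in (14) yields $rA(\frac12)\le CA(8)$. By (13), $r$ is less than an absolute constant $r_0$. This proves that $P(k,r)\le k+1$ for $r\ge r_0$.

**5. A continued fraction.** Our formulas will be convergents of a continued fraction for $G$. We first consider a simpler class of functions. Put $y=1-1/\zeta=2/(z+1)$, and let

$$f(y)=\prod_{i=1}^\infty\frac{1+a_iy}{1-b_iy},\qquad a_i>0,\quad0\le b_i\le1,\quad H_1=\sum(a_i+b_i)<\infty. \tag{15}$$

The Padé tables of such functions were studied by Arms and Edrei [10]. In the following lemma, the positivity of the $\beta_j$ is a familiar consequence of total positivity. The point to be proved is the sign of the $\alpha_j$.

**Lemma 1.** *For a function* (15) *there is a formal expansion at $z=\infty$,*

$$\frac{H_1}{f-1}=\frac z2+\alpha_0+\cfrac{\beta_1}{z/2+\alpha_1+\cfrac{\beta_2}{z/2+\alpha_2+\cdots}}, \tag{16}$$

*in which $\beta_j>0$ and $\alpha_j\ge0$ for all $j\ge1$.*

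*Proof.* Define

$$\sum_{n\ge0}H_nv^n=\prod_i\frac{1+b_iv}{1-a_iv},\qquad S_{m,l}=\det(H_{l-\mu+\nu})_{\mu,\nu=1}^m,$$

with $H_n=0$ for $n<0$ and $S_{0,l}=S_{m,0}=1$. We begin with a finite product, in which $a_1>\cdots>a_M>0$ and $1\ge b_1>\cdots>b_M>0$, and we take $j\le M-2$.

The $S_{m,l}$ are the hook Schur functions of rectangular shape. We use the following known properties [11]. Each is a homogeneous polynomial of degree $ml$ with non-negative coefficients, and is not zero when $\min(m,l)\le M$. It contains the monomial $(a_1\cdots a_m)^l$ when $m\le M$. Interchanging the $a_i$ with the $b_i$ interchanges $m$ with $l$. We also use Jacobi's determinant identity,

$$S_{m,l}^2=S_{m,l-1}S_{m,l+1}+S_{m-1,l}S_{m+1,l}\qquad(m,l\ge1). \tag{17}$$

(i) *A formula for $\alpha_j$.* Let

$$\Delta_j=\det(H_{\mu+\nu+1})_{\mu,\nu=0}^{j-1}=(-1)^{j(j-1)/2}S_{j,j},$$

and let $\Delta_j^*$ be obtained by increasing the subscripts in the last row by one. The classical formulas for the continued fraction associated with a power series [12] give

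$$1-\frac1f=\cfrac{H_1}{1/y+\epsilon_0+\cfrac{\beta_1}{1/y+\epsilon_1+\cdots}},\qquad \beta_j=-\frac{\Delta_{j-1}\Delta_{j+1}}{\Delta_j^2},\qquad\sum_{i<j}\epsilon_i=\frac{\Delta_j^*}{\Delta_j}. \tag{18}$$

Thus (16) holds with $\beta_j=S_{j-1,j-1}S_{j+1,j+1}/S_{j,j}^2>0$ and $\alpha_j=\epsilon_j+\frac12$ for $j\ge1$.

For $\min(m,l)\le M$ put

$$g_{m,l}=D\log S_{m,l}\ge0,\qquad D=\sum_i(1+a_i)a_i\frac{\partial}{\partial a_i}+\sum_i(1-b_i)b_i\frac{\partial}{\partial b_i}.$$

Differentiating the generating function gives $DH_n=(n+1)H_{n+1}+(n-H_1)H_n$. Apply this to $\Delta_j$, splitting $n+1=(\mu+1)+(\nu+1)$ between rows and columns. A shifted row or column repeats its neighbor unless it is the last, so

$$D\Delta_j=2j\Delta_j^*+(j^2-jH_1)\Delta_j.$$

It follows that

$$2\alpha_j=\frac{g_{j+1,j+1}}{j+1}-\frac{g_{j,j}}{j}. \tag{19}$$

We shall show that $g$ is convex in $l$ and concave in $m$. Write

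$$U_{m,l}=g_{m,l+1}-2g_{m,l}+g_{m,l-1},\qquad V_{m,l}=-g_{m+1,l}+2g_{m,l}-g_{m-1,l}.$$

Dividing (17) by its left side gives $1=X+Y$, with the terms taken in the order written. Where both are positive, $U=D\log X$ and $V=-D\log Y$. Since $DX=-DY$, we have there

$$U=YZ,\qquad V=XZ,\qquad Z=U+V. \tag{20}$$

(ii) *Boundary values.* Clearly $U_{0,l}=V_{m,0}=0$. By partial fractions,

$$H_n=\sum_iq_ia_i^{n-1}\quad(n\ge1),\qquad q_i=\prod_\nu(a_i+b_\nu)\Big/\prod_{\nu\ne i}(a_i-a_\nu).$$

For $l\ge m$ and $m\le M$, the Cauchy–Binet formula then gives

$$S_{m,l}=(-1)^{m(m-1)/2}\sum_{J}\ \prod_{i\in J}q_ia_i^{l-m}\prod_{\substack{i,\nu\in J\\ i<\nu}}(a_i-a_\nu)^2, \tag{21}$$

where $J$ runs over the sets of $m$ indices. In particular $S_{M,l}$ is a geometric sequence for $l\ge M$. Hence $U_{M,l}=0$ for $l>M$, and by symmetry $V_{m,M}=0$ for $m>M$.

As $l\to\infty$ the term $J=\{1,\dots,m\}$ dominates (21), also after differentiation. Thus $g_{m,l}=l\sum_{i\le m}(1+a_i)+O(1)$. Similarly $g_{m,l}=m\sum_{i\le l}(1-b_i)+O(1)$ as $m\to\infty$. For $1\le m,l<M$ and all large $\Lambda$ we therefore have

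$$V_{m,\Lambda}=\Lambda(a_m-a_{m+1})+O(1)>0,\qquad U_{\Lambda,l}=\Lambda(b_l-b_{l+1})+O(1)>0.$$

There remains the corner $(M,M)$. By (21) and symmetry, $S_{M+1,M}=b_1\cdots b_MS_{M,M}$. Evaluating $S_{M-1,M}/S_{M,M}$ from (21), we find

$$Y_{M,M}=\sum_i\ \prod_{\nu\ne i}\frac{a_\nu}{a_\nu-a_i}\ \prod_\nu\frac{b_\nu}{a_i+b_\nu}.$$

This is the probability that $\sum e_i/a_i>\sum e_i'/b_i$, where the $e_i,e_i'$ are independent exponential variables of mean one. Indeed, the first sum exceeds $v\ge0$ with probability $\sum_i\exp(-a_iv)\prod_{\nu\ne i}a_\nu/(a_\nu-a_i)$, and we average this over the second sum.

Hence $Y_{M,M}$ is homogeneous of degree zero, decreases with each $a_i$, and increases with each $b_i$. It follows that $DY_{M,M}\le0$, so $U_{M,M}\ge0$ and $V_{M,M}\ge0$.

(iii) *A maximum principle.* Let $\Omega$ consist of the points with $1\le m,l<\Lambda$ and $\min(m,l)<M$. There $X,Y>0$. Since second differences in $m$ and $l$ commute,

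$$2Z_{m,l}=U_{m-1,l}+U_{m+1,l}+V_{m,l-1}+V_{m,l+1}\qquad\text{in }\Omega. \tag{22}$$

By (ii), the terms on the right which belong to points outside $\Omega$ are non-negative.

Suppose that the subset $\Omega^-$ on which $Z<0$ is not empty, and sum (22) over it. Points outside $\Omega^-$ make non-negative contributions to the right side. By (20), each point of $\Omega^-$ contributes the negative number $YZ$ at most twice and the negative number $XZ$ at most twice. A point with greatest $m$ contributes $YZ$ at most once. The sum of the right sides therefore exceeds $2\sum_{\Omega^-}Z$, which is a contradiction. Thus $U,V\ge0$ in $\Omega$ for all large $\Lambda$.

The sequence $g_{j+1,l}$ is convex in $l$ and vanishes at $l=0$. The sequence $g_{m,j}$ is concave and non-negative for all $m\ge0$, and so is non-decreasing. Consequently

$$\frac{g_{j+1,j+1}}{j+1}\ge\frac{g_{j+1,j}}j\ge\frac{g_{j,j}}j,$$

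and (19) gives $\alpha_j\ge0$.

Finally, approximate (15) by finite products of the kind considered, with $M\to\infty$. Each $H_n$ converges, and each $S_{j,j}$ has a positive limit because it contains $(a_1\cdots a_j)^j$. The formulas (18) and the inequalities $\alpha_j\ge0$ pass to the limit. This completes the proof.

**6. Formulas of order $2k$.** By (6),

$$G=\frac{N^2/2}{F-1},\qquad F=\cosh(Ns^{1/2}),\qquad s=-\log(1-y).$$

The function $F$ has a branch point at $y=1$, so it is not of the form (15). Only finitely many of its Taylor coefficients matter, however.

**Lemma 2.** *If $N\ge10k+5$, there is a function* (15) *such that $F-f=O(y^{2k+2})$.*

*Proof.* We have $F=\prod_{m\ge1}(1+s/d_m)$, where $d_m=\pi^2(m-\frac12)^2r$. Put $a_m=1/(\exp d_m-1)$. Since $s=\int_0^1y\,db/(1-by)$,

$$\frac{1+s/d_m}{1+a_my}=\frac1{d_m}\int_0^1\frac{db}{(a_m+b)(1-by)}.$$

This function equals 1 at $y=0$, is positive for $y<1$, and maps the upper half-plane into itself. Its argument at $y=1/b+i0$ is $\arg(L+d_m+i\pi)$, where $L=\log\{b/(1-b)\}$. Representing its logarithm by the Cauchy integral of this argument and summing over $m$, we obtain

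$$F=\prod_m(1+a_my)\,\exp\int_0^1\frac{y\,\xi\,db}{1-by},\qquad\xi=\frac1\pi\sum_m\arg(L+d_m+i\pi). \tag{23}$$

The coefficient of $y$ shows that $\int_0^1\xi\,db<\infty$. Also $\xi$ decreases to zero as $b\to1$.

Put $n=2k+1$. It suffices to find a non-increasing function $\xi^*$, with non-negative integer values, such that

$$\int_0^1(\xi^*-\xi)\,b^j\,db=0\qquad(0\le j<n). \tag{24}$$

For then $\xi^*(b)$ counts, almost everywhere, the terms exceeding $b$ in a summable sequence $b_i\in[0,1]$. Replacing $\xi$ by $\xi^*$ turns the exponential in (23) into $\prod(1-b_iy)^{-1}$, and changes it by $O(y^{n+1})$.

Equation (24) is a problem of quadrature with equal weights. Kane [13] and Gilboa and Peled [14] treat such problems by combining a topological argument with Bernstein's inequality. We use a variant of that idea which allows the total mass $\xi(0)$ to be infinite.

Put $b=\sin^2(\theta/2)$, $0<\theta<\pi$. Then

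$$-\frac{d\xi}{d\theta}=2\cosh\frac L2\ \sum_m\frac1{(L+d_m)^2+\pi^2}.$$

The logarithmic derivative of each term of the sum with respect to $L$ is at most $1/\pi$ in modulus. At $L=0$ the sum equals

$$-\frac1\pi\operatorname{Im}\frac{N\tanh\{N(i\pi)^{1/2}\}}{2(i\pi)^{1/2}}>0.0634N,$$

because $(2\pi)^{-3/2}=0.06349\ldots$ and the hyperbolic tangent is within $10^{-10}$ of 1 for $N\ge15$. The minimum of $\cosh(L/2)\exp(-|L|/\pi)$ is $0.803\ldots$, attained where $\tanh(|L|/2)=2/\pi$. Therefore

$$-d\xi/d\theta>N/10\ge n/2. \tag{25}$$

Let $\mathcal K$ be the set of odd functions $\varphi(\theta)$ of period $2\pi$ with Lipschitz constant at most $n/2$. It is convex, and compact in the uniform norm. For $\varphi\in\mathcal K$, (25) shows that $\xi+\varphi$ decreases strictly to zero on $(0,\pi)$. Define there

$$\xi^*=\lfloor\xi+\varphi+\tfrac12\rfloor,\qquad\chi=\xi^*-\xi-\varphi,$$

and extend $\chi$ as an odd periodic function. Then $|\chi|\le\frac12$.

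M. Riesz's interpolation formula [15] states that a trigonometric polynomial $\Theta$ of degree at most $n$ satisfies

$$\Theta'(\theta)=\sum_{\nu=1}^{2n}\gamma_\nu\Theta(\theta+\theta_\nu),\qquad\theta_\nu=\frac{(2\nu-1)\pi}{2n},\qquad\gamma_\nu=\frac{(-1)^{\nu+1}}{4n\sin^2(\theta_\nu/2)},$$

where $\sum|\gamma_\nu|=n$. Since $\gamma_{2n+1-\nu}=-\gamma_\nu$, the function $\sum\gamma_\nu\chi(\theta+\theta_\nu)$ is even. It has mean zero and modulus at most $n/2$. Thus

$$\varphi\ \longmapsto\ -\int_0^\theta\sum_\nu\gamma_\nu\,\chi(v+\theta_\nu)\,dv$$

maps $\mathcal K$ into itself. The map is continuous by bounded convergence, because $\xi+\varphi$ takes half-integer values at only countably many points. By Schauder's theorem it has a fixed point.

For this $\varphi$, Riesz's formula shows that the Fourier coefficients of $\varphi+\chi$ of orders $1,\dots,n$ vanish. Hence $\xi^*-\xi$ is orthogonal on $(0,\pi)$ to $\sin\theta,\dots,\sin n\theta$. This is (24), and the lemma is proved.

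We can now prove (2). Let $N\ge10k+5$, and take $f$ from Lemma 2. Then $H_1=N^2/2$ and $G=H_1/(f-1)+O(z^{-2k})$. Comparison of (16) with (8) gives $\alpha_0=-1/(12r)$. For $k\ge2$ it also gives $4\alpha_1\beta_1=-c_1$, so that $\alpha_1>0$.

Let $R_k=B/A$ be the fraction (16) terminated after $\alpha_{k-1}$. In lowest terms $A$ has degree $k-1$. Since $\beta_1,\dots,\beta_k\ne0$,

$$G-R_k\sim c\,z^{1-2k},\qquad c\ne0. \tag{26}$$

Thus $R_k$ defines a formula of order $2k$.

For $\operatorname{Re}z>0$, working upward from the last denominator shows that every denominator in $R_k$ has positive real part. When $k\ge2$ the outermost one, whose zeros are those of $A$, has real part greater than $\alpha_1$. By continuity,

$$A\ne0\quad\text{and}\quad\operatorname{Re}R_k\ge-\frac1{12r}\qquad\text{for }\operatorname{Re}z\ge0. \tag{27}$$

The formula is therefore stable by (9).

If a $k$-step formula $R$ had order $2k+1$, then (7) and (26) would give $R-R_k\sim cz^{1-2k}$. This is impossible for a rational function whose denominator has degree at most $2k-2$. Equation (2) follows.

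**7. Adding time levels.** Let $1\le j\le k$, and suppose that $j=1$ or $N\ge10j+5$. Then $R_j=B^0/A^0$ has order $2j$ and satisfies (27). From it we construct a stable $k$-step formula of order $k+j$.

Define a linear functional on polynomials in $u$ by $\mathcal L[u^i]=c_i$. If $B$ is the polynomial part of $AG$, then (8) gives

$$AG-B=\sum_{i\ge0}\mathcal L[u^iA]\,z^{-i-1},\qquad \frac BA=\frac z2-\frac1{12r}+\mathcal L\left[\frac{A(z)-A(u)}{(z-u)A(z)}\right]. \tag{28}$$

Put $W=(1+\varepsilon z)^{k-j}$ with $\varepsilon>0$. We seek $A^\varepsilon$, with the same degree and leading coefficient as $A^0$, such that

$$\mathcal L[u^iWA^\varepsilon]=0\qquad(0\le i\le j-2).$$

At $\varepsilon=0$ these linear equations have the solution $A^0$. Their determinant is then the Hankel determinant of order $j-1$ of the $c_i$, which is not zero because $\beta_1,\dots,\beta_{j-1}\ne0$. Hence $A^\varepsilon$ exists for small $\varepsilon$ and tends to $A^0$. For $j=1$ there are no equations, and $A^\varepsilon=A^0$.

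Apart from a normalizing factor, take $A=WA^\varepsilon$ and let $B$ be as in (28). By (7) the order is at least $k+j$. The expression in square brackets in (28) equals

$$\frac{A^\varepsilon(z)-A^\varepsilon(u)}{(z-u)A^\varepsilon(z)}+\varepsilon\,\frac{A^\varepsilon(u)}{A^\varepsilon(z)}\sum_{i=0}^{k-j-1}\frac{(1+\varepsilon u)^i}{(1+\varepsilon z)^{i+1}} .$$

For $\operatorname{Re}z\ge0$ we have $|1+\varepsilon z|\ge1$, and the zeros of $A^\varepsilon$ stay away from this half-plane when $\varepsilon$ is small. Therefore $B/A\to R_j$ uniformly there as $\varepsilon\to0$. By (27), condition (9) holds for small $\varepsilon$.

We have shown that

$$P(k,r)\ge k+\min\Big\{k,\ \max\Big(1,\Big\lfloor\frac{N-5}{10}\Big\rfloor\Big)\Big\}.$$

Together with Sec. 4, this proves (3). The inner maximum is at least $(1+N)/26$, which gives the lower bound in (4). The upper bound in (4) follows from (2) when $N\ge10k+5$, and from (12) otherwise. The theorem is proved.

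**8. Special mesh ratios.** The three-level member of the family is

$$R_2=\frac z2-\frac1{12r}+\frac{c_0^2}{c_0z-c_1}.$$

It has order 4 and satisfies (9) whenever $c_0>0$, that is, for $r<5^{1/2}/10$. At the end of this range it reduces to Crandall's optimum formula. This shows that the numerical constants in (2) can be improved, at least for small $k$. We have not computed $C$ or $r_0$.

One further error term of $R_2$ vanishes when $c_0c_2=c_1^2$. With $v=r^{-2}$, this condition is

$$59v^3-17640v^2+952560v-8467200=0.$$

There is one root between 55 and 56 and another between 232 and 233. They give stable three-level formulas with truncation error $O(h^{10})$ at

$$r=0.1338\ldots\qquad\text{and}\qquad r=0.0656\ldots.$$

Whether a stable formula of order $2k+1$ exists for every $k\ge3$ is not settled here. By (2) and (12), the mesh ratio of such a formula must, for large $k$, lie between two fixed positive multiples of $k^{-2}$.
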